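# The Power and Limits of a Single Price Comparison in Observational-Data-Driven Pricing

Claude

*Autonomous unpublished manuscript*

A manager who regresses historical demand on historical price, and then maximizes predicted profit, optimizes the wrong objective whenever the two are confounded. The main performance guarantee of Bertsimas and Kallus (2016) limits the damage. If mean demand is linear and the confounding error is at most a fraction $\gamma$ of the market size, then the chosen price earns at least a fraction $1-4\gamma-4\gamma^{3/2}-\gamma^2$ of the optimal profit. Their proof solves two extremal problems over the set of all error functions. In this paper, we obtain the same bound by comparing the chosen price with one other price and completing a square. The argument cites no other result. It also yields their refinement for monotone errors, and it extends with the same constant to all non-increasing concave demand curves. It covers every $\gamma\le1$, and we show that this is exactly the range in which the theorem is true.

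## 1. Introduction

Transaction records show how much was sold at the prices that were charged. Those prices were seldom set at random. A discount may have come with an advertisement, or a surcharge with a holiday. The best prediction of demand given an observed price can therefore differ from the demand that setting the price would cause. For the manager, the question is how much profit this difference costs.

Several studies find that pricing tolerates a wrong demand model. Besbes and Zeevi (2015) show that a misspecified linear model can suffice when the seller experiments with prices, and Cohen et al. (2015) bound the loss from pricing as though demand were linear when it is not. Bertsimas and Kallus (2016), henceforth BK, address the error caused by confounding. Their Theorem 2, the principal optimality-gap bound of that paper, is our subject.[1]

We use their formulation. A product has unit cost $c$ and is sold at a price $z\in\mathcal Z=(c,\infty)$. Setting the price to $z$ generates a random demand $Y(z)$ with mean $y(z)$. The data record a historical price $Z$ and the demand $Y=Y(Z)$, and so reveal only $\tilde y(z)=\mathbb E[Y\mid Z=z]$. The true problem and the predictive problem are

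$$z^\star\in\arg\max_{z\in\mathcal Z}\ \{R(z):=(z-c)\,y(z)\},\tag{1}$$

$$\tilde z\in\arg\max_{z\in\mathcal Z}\ \{\tilde R(z):=(z-c)\,\tilde y(z)\}.\tag{2}$$

The *confounding error* is $E(z)=\tilde y(z)-y(z)$ and the *market size* is $y_0=\sup_{z\in\mathcal Z}y(z)$. BK's theorem states that, when $y$ is linear and non-increasing and $|E(z)|\le\gamma y_0$ on $\mathcal Z$,

$$1-4\gamma-4\gamma^{3/2}-\gamma^2\ \le\ \frac{R(\tilde z)}{R(z^\star)}\ \le\ 1.\tag{3}$$

A numerical instance shows our whole argument. Suppose that mean demand at a markup of $m$ dollars is $200-10m$, so that the best markup is \$10 and earns \$1,000. Suppose also that predictions are off by at most 8 units, so that $\gamma=0.04$. At a markup of \$9.60, predicted demand is at least 96 and predicted profit is at least \$921.60. The markup that the manager chooses must look at least this good, so it satisfies $m(208-10m)\ge921.6$, that is, $6.4\le m\le14.4$. Every such markup truly earns at least \$806.40, which is exactly the guarantee (3).

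BK reach (3) by finding the largest and smallest predictive prices over all admissible error functions. They prove that these extremes are finite, reduce to monotone step functions by an exchange argument, and treat the possible positions of the step case by case. They then argue symmetrically for the other extreme and compare the profits at the two. The proof for linear demand in the journal version (Bertsimas and Kallus 2023) starts from the same two extremal problems,[2] and we know of no other proof.

Our ingredients have precedents. Testing the maximizer of a perturbed objective against a fixed point is a standard device in M-estimation (van de Geer 2000) and in perturbation analysis (Bonnans and Shapiro 2000). The two parabolas and the comparison price that we use appear in BK's own proof, where a slackened form of the comparison shows that the extremes are finite. Our observation is that, without the slack, this comparison already gives the exact answer on both sides at once. The optimization over functions, the exchange argument and the case analysis can all be dropped.

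In this paper, we first choose convenient units (Section 2). We then prove (3), deduce BK's refinement for monotone errors, and extend the bound to concave demand (Section 3). Finally, we determine the worst case for every $\gamma$ (Section 4). This shows that (3), which BK state without restricting $\gamma$, requires $\gamma\le1$.

## 2. The Gap Between True and Predicted Profit

The ratio in (3) presupposes that both maximizers exist and that $R(z^\star)>0$, and we assume this. The price $\tilde z$ may be any maximizer in Problem (2). As in BK's proof, the bound on $E(z)$ holds at every feasible price. No continuity of $E$ is required.

Shifting the origin of prices and changing the units of money and quantity affect neither $\gamma$ nor the ratio in (3). In all proofs we may therefore take

$$c=0,\qquad z^\star=1,\qquad y(z^\star)=R(z^\star)=1.$$

If $y$ is linear,[3] the condition $R'(1)=0$ forces its slope to be $-1$. Hence

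$$y(z)=2-z,\qquad y_0=2,\qquad R(z)=1-(z-1)^2,$$

and the hypothesis $|E|\le2\gamma$ places predicted profit between two parabolas:

$$z(2-2\gamma-z)\ \le\ \tilde R(z)\ \le\ z(2+2\gamma-z).\tag{4}$$

In particular, $\tilde R(z)\to0$ as $z\downarrow0$. We set $\tilde R(0)=0$, so that both (4) and $\tilde R(z)\le\tilde R(\tilde z)$ hold for all $z\ge0$.

## 3. The Power of a Single Comparison

### 3.1. Linear Demand

We now prove (3). Let $0\le\gamma\le1$ and compare $\tilde z$ with the price $1-\gamma$. By (4) and the optimality of $\tilde z$,

$$(1-\gamma)^2\ \le\ \tilde R(1-\gamma)\ \le\ \tilde R(\tilde z)\ \le\ (1+\gamma)^2-(\tilde z-1-\gamma)^2.\tag{5}$$

Thus $|\tilde z-1-\gamma|\le2\sqrt\gamma$, and so

$$1\ \ge\ R(\tilde z)=1-(\tilde z-1)^2\ \ge\ 1-(\gamma+2\sqrt\gamma)^2=1-4\gamma-4\gamma^{3/2}-\gamma^2.$$

This completes the proof. In the original units, we have shown the following.

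**Theorem 1** (BK, Theorem 2). *Let $y$ be linear and non-increasing, and let $|E(z)|\le\gamma y_0$ on $\mathcal Z$, where $0\le\gamma\le1$. Then every solution $\tilde z$ of Problem (2) satisfies (3), and*

$$(1-\sqrt\gamma)^2\ \le\ \frac{\tilde z-c}{z^\star-c}\ \le\ (1+\sqrt\gamma)^2.$$

The proof explains the form of the bound. The relative loss in profit is the square of the relative error in the markup, and that error has two parts. The peak of the upper parabola in (4) is displaced from the optimum by $\gamma$. That parabola stays above the peak value of the lower one for a further distance of $2\sqrt\gamma$.

The choice of comparison price matters. The customary choice, $z^\star$, gives $\sqrt{4\gamma+\gamma^2}$ in place of $2\sqrt\gamma$ and so misses (3). The price $1-\gamma$ is the one whose predicted profit has the best guarantee.

BK also give a better bound for errors that fall as the price rises, as when discounts come with advertising. It follows from Theorem 1 because such errors cannot push $\tilde z$ past the peak of the upper parabola.

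**Theorem 2** (BK, Theorem 4). *Under the hypotheses of Theorem 1, suppose also that $E$ is non-increasing. Then*

$$\frac{R(\tilde z)}{R(z^\star)}\ \ge\ 1-(2\sqrt\gamma-\gamma)^2=1-4\gamma+4\gamma^{3/2}-\gamma^2.$$

We prove this and the remaining theorems in Section EC.1. In the example of Section 1, the guarantee rises from \$806.40 to \$870.40.

### 3.2. Concave Demand

Inequality (5) needs only an upper bound on demand and a lower bound at one price. For a concave curve, a tangent supplies the first and a chord supplies the second. The argument also accommodates a price cap and inexact optimization, so that Problem (2) need not have a solution.

**Theorem 3.** *Let $\mathcal Z$ be $(c,\infty)$ or $(c,\bar z]$. Let $y$ be concave and non-increasing on $\mathcal Z$, and let $|E(z)|\le\gamma y_0$ there, where $0\le\gamma\le1$. If $\hat z\in\mathcal Z$ and $\delta\ge0$ satisfy $\tilde R(\hat z)\ge\sup_{\mathcal Z}\tilde R-\delta R(z^\star)$, then*

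$$\frac{R(\hat z)}{R(z^\star)}\ \ge\ 1-\Big(\gamma+\sqrt{4\gamma+\delta}\Big)^2.$$

*In particular, every solution of Problem (2) satisfies (3).*

We show next that linear demand attains (3). It is therefore the worst case among non-increasing concave demand curves.

## 4. The Limits of the Bound

Neither the constant in Theorem 1 nor its range of $\gamma$ can be improved.

**Theorem 4.** *Fix $\gamma>0$ and let $\mathcal Z=(c,\infty)$. Over all demand models with $y$ linear and non-increasing and $|E|\le\gamma y_0$, and all solutions $\tilde z$ of Problem (2),*

$$\min\frac{R(\tilde z)}{R(z^\star)}=\begin{cases}1-(\gamma+2\sqrt\gamma)^2,&\gamma\le1,\\[2pt] 1-(1+2\gamma)^2,&\gamma>1.\end{cases}$$

For $\gamma\le1$, the extremal error is the step function found by BK. It is needed only to show sharpness and plays no part in the proof of the bound.

For $\gamma>1$, we have $(1+2\gamma)-(\gamma+2\sqrt\gamma)=(\sqrt\gamma-1)^2>0$, so (3) fails. At $\gamma=4$, for instance, the ratio can equal $-80$, while (3) asserts that it is at least $-63$. The reason is that BK's computation of the largest predictive price uses the peak of the lower parabola, which is infeasible in this range.

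The correction has no practical consequence, since the bound is already negative for $\gamma>3-\sqrt8\approx0.17$. Moreover, if prices are capped at the point where mean demand reaches zero, then (3) holds for every $\gamma$. Theorem 3 covers $\gamma\le1$, and for larger $\gamma$ the bound is negative while the ratio is not.

## 5. Conclusions

We gave a short proof of the Bertsimas–Kallus guarantee for pricing from confounded data, over the entire range in which it holds. Reducing the optimal markup by the fraction $\gamma$ gives a price whose predicted profit is at least $(1-\gamma)^2R(z^\star)$. The predictive price must look at least as good, and the resulting quadratic inequality gives the sharp bound. Because the comparison uses so little about the demand curve, the same guarantee holds under concavity.

## Endnotes

1. Theorem numbers attributed to BK refer to the arXiv version. Their bound for jointly normal errors and their hypothesis test are logically independent of their Theorem 2, and we do not treat them.

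2. Of the journal version's proof we have seen only the opening, which concerns linear $y$ and indicates that the theorem there has a further part. We make no claim about that part, and we claim no priority over that version for Theorems 3 and 4.

3. As in BK's proof, linearity holds on all of $\mathcal Z$, including prices at which $y$ is negative. Truncating demand at zero while allowing unbounded prices would destroy the guarantee for every $\gamma>0$. Take $y(z)=\max\{2-z,0\}$, with $E=2\gamma$ on $(0,T]$ and $E=-2\gamma$ beyond. For large $T$, we get $\tilde z=T$ and $R(\tilde z)=0$.

## EC.1. Omitted Proofs

Theorem 1 was proved in full in Section 3.1. We continue to use the units of Section 2.

*Proof of Theorem 2.* Suppose that $\tilde z>1+\gamma$, and let $q(z)=z\,(2+E(\tilde z)-z)$. This parabola peaks at $1+E(\tilde z)/2\le1+\gamma$, so $q(1+\gamma)>q(\tilde z)$. Since $E(1+\gamma)\ge E(\tilde z)$, we get

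$$\tilde R(1+\gamma)\ge q(1+\gamma)>q(\tilde z)=\tilde R(\tilde z),$$

which contradicts the optimality of $\tilde z$. Hence $\tilde z\le1+\gamma$. Together with Theorem 1 and $\gamma\le\sqrt\gamma$, this gives

$$-(2\sqrt\gamma-\gamma)\ \le\ \tilde z-1\ \le\ \gamma\ \le\ 2\sqrt\gamma-\gamma.$$

The claim follows from $R(\tilde z)=1-(\tilde z-1)^2$. □

*Proof of Theorem 3.* We begin with the tangent. For $z\in\mathcal Z$ and $0<\theta<1$, the optimality of $z^\star=1$ and the concavity of $y$ give

$$1\ \ge\ R\big(1+\theta(z-1)\big)\ \ge\ \big(1+\theta(z-1)\big)\big(1+\theta(y(z)-1)\big).$$

Subtracting 1, dividing by $\theta$ and letting $\theta\downarrow0$ yields $y(z)\le2-z$. Therefore $y_0\le2$ and $|E|\le2\gamma$, and the upper bound in (4) holds.

Next we use the chord. Since $y$ is non-increasing, $y(z)\to y_0$ as $z\downarrow0$. For $\gamma<1$, concavity then gives $y(1-\gamma)\ge\gamma y_0+(1-\gamma)$, so that $\tilde y(1-\gamma)\ge1-\gamma$. Hence $\sup_{\mathcal Z}\tilde R\ge(1-\gamma)^2$. This also holds for $\gamma=1$, because $\tilde R(z)\to0$ as $z\downarrow0$.

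As in (5), we now have

$$(1-\gamma)^2-\delta\ \le\ \tilde R(\hat z)\ \le\ (1+\gamma)^2-(\hat z-1-\gamma)^2.$$

Thus $\hat z\le1+\gamma+w$, where $w=\sqrt{4\gamma+\delta}$, and

$$R(\hat z)\ \ge\ \tilde R(\hat z)-2\gamma\hat z\ \ge\ (1-\gamma)^2-\delta-2\gamma(1+\gamma+w)\ =\ 1-(\gamma+w)^2.\qquad\square$$

*Proof of Theorem 4.* For $\gamma\le1$, the lower bound is Theorem 1. For $\gamma>1$, the inequality $\tilde R(\tilde z)\ge\tilde R(0)=0$ and (4) give $0<\tilde z\le2+2\gamma$. Hence $|\tilde z-1|\le1+2\gamma$, which is the lower bound in this case.

To attain these values, let $\tau=(1+\sqrt\gamma)^2$ if $\gamma\le1$, and let $\tau=2+2\gamma$ otherwise. Let $Z$ have a positive density on $(0,\infty)$ and median $\tau$, and define

$$Y(z)=2-z+S,\qquad S=\begin{cases}-2\gamma,&Z<\tau,\\ +2\gamma,&Z\ge\tau.\end{cases}$$

Since $\mathbb E[S]=0$, we have $y(z)=2-z$. The error $E(z)$ equals $-2\gamma$ for $z<\tau$ and $2\gamma$ for $z\ge\tau$. So $\tilde R$ follows the lower parabola in (4) before $\tau$ and the upper parabola from $\tau$ on. Because $\tau>1+\gamma$, it is decreasing on $[\tau,\infty)$.

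If $\gamma\le1$, then $\tilde R(\tau)=(1-\gamma)^2$, which is the maximum of the lower parabola. If $\gamma>1$, then $\tilde R(\tau)=0$, while the lower parabola is negative on $(0,\infty)$. In both cases $\tau$ solves Problem (2), and $R(\tau)=1-(\tau-1)^2$ is the stated value. □
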